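# Second order expansions of the optimal value under cone reducible constraints: sharp stability thresholds and remainders

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bonnans, Cominetti and Shapiro expanded the optimal value of a perturbed optimization problem up to $o(t^2)$, assuming a directional constraint qualification and nearly optimal solutions that move at the rate $O(t)$. Under the same qualification, we weaken the second hypothesis and sharpen the conclusion for problems with $C^{2,1}$ data, cone reducible constraints and a solvable linearized problem. Let $\theta$ and $\theta^*$ be Hölder error bound exponents of the linearized problem and its dual; such exponents always exist in semi-definite programming. The expansion remains valid at the rate $o(t^{2/(2+\theta)})$, and for convex problems at the rate $o(t^{1-\theta})$. If optimal solutions move at the rate $O(t)$, the remainder lies between $-Mt^{2+\theta}$ and $Mt^{2+\theta^*}$. These four exponents are best possible for each value $2^{-k}$, $k\ge1$, of $\theta$ and $\theta^*$.

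Two further results concern semi-definite programs with a strictly complementary linearization. We compute the next term, of order $t^{5/2}$, when solutions are Lipschitz stable and the second order terms satisfy a convexity condition. We also show that convergence without any rate suffices when the program is convex and its linearization has a unique dual solution.

**Key-words:** Sensitivity analysis, optimal value function, Hölder stability, error bounds, singularity degree, semi-definite programming, metric projection.

**AMS subject classifications:** 49K40, 90C22, 90C31.

## 1 Introduction

We study the behavior, as $t\downarrow0$, of the optimal value $v(t)$ of the problem
$$(P_t)\qquad \operatorname{Min}_{x\in X} f(x,t)\quad\text{subject to}\quad G(x,t)\in K,$$
where $X$ is finite dimensional and $K$ is a closed convex subset of a Banach space. Perturbations along a ray in a parameter space are of this form.

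The reference result is Theorem 4.1 of Bonnans, Cominetti and Shapiro [2]. Let $K$ be second order regular, and let $x_0$ be a solution of $(P_0)$ that has a Lagrange multiplier and satisfies the directional constraint qualification. If some $o(t^2)$-optimal trajectory satisfies $\|x(t)-x_0\|=O(t)$, then
$$v(t)=v_0+tv_1+\tfrac12t^2v_2+o(t^2).\tag{1.1}$$
Here $v_0=v(0)$, $v_1$ is the value of the linearized problem, and $v_2$ is the value of a min-max problem $(Q)$ that includes the curvature of $K$.

This theory is developed in [3]. Later work has relaxed second order regularity to parabolic regularity [9], differentiated Lipschitz solution maps in infinite dimensions [4], and extended first order estimates of $v$ to nonconvex sets [1]. Nonlinear programs with nonisolated solutions are treated in [12], under conditions that make the solution set upper Lipschitzian. To our knowledge, two questions have not been settled for non polyhedral $K$: how much stability (1.1) requires, and how large its remainder can be.

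EXAMPLE. Consider first
$$\operatorname{Min}\ x_1^2+x_2^4+x_3^2+t(x_1-2x_3)\quad\text{s.t.}\quad\begin{pmatrix}x_1&x_3\\x_3&x_2\end{pmatrix}\succeq0 .$$
Clearly $v(t)\ge-t^2$, and the point $(t^{7/5},t^{3/5},t)$ shows that $v(t)=-t^2+o(t^2)$. Problem $(Q)$ minimizes $2(h_1^2+h_1+h_3^2-2h_3)$ over the same cone. Its value $-2$ is not attained, so no $o(t^2)$-optimal trajectory is Lipschitz stable. Nevertheless (1.1) is correct.

Consider next
$$\operatorname{Min}\ x_1+tx_2+x_2^2\quad\text{s.t.}\quad\begin{pmatrix}x_1&t^2\\t^2&x_2\end{pmatrix}\succeq0 .$$
The theorem of [2] applies and gives $v(t)=o(t^2)$. Although the data are polynomial, the remainder is not $O(t^3)$: in fact $v(t)=2t^{5/2}+O(t^3)$.

We answer both questions for $C^{2,1}$ data and cone reducible sets, assuming that the linearized problem has a solution. The answers involve error bound exponents $\theta,\theta^*\in(0,1]$ of that problem and its dual. Theorem 4.1 below compares with [2] as follows.

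| | [2] | This paper |
|---|---|---|
| Required rate of $x(t)-x_0$ | $O(t)$ | $o(t^{2/(2+\theta)})$ |
| Required rate, convex problems | $O(t)$ | $o(t^{1-\theta})$ |
| Remainder, Lipschitz stable solutions | $o(t^2)$ | between $-Mt^{2+\theta}$ and $Mt^{2+\theta^*}$ |

Section 6 shows that the last column is sharp for the values $2^{-k}$, $k\ge1$, which arise in semi-definite programming. As $k\to\infty$ its exponents approach those of [2]. Hence no improvement by a fixed power holds for all second order regular sets. The two further results for strictly complementary semi-definite programs are Theorem 4.1(i)(c) and Theorem 5.1.

Like [2], we proceed by upper and lower estimates. We use the reduction technique of [3] and Sturm's error bound [13], and our examples adapt Sturm's chain of matrix inequalities. The use of convexity and Lipschitz second derivatives in place of a nonsingular Hessian goes back to Kiselman [7]. Section 5 combines a block scaling familiar from central path analysis [8] with Gol'shtein's min-max argument [6].

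## 2 Preliminaries

### 2.1 Basic notation

The feasible set and solution set of $(P_t)$ are $\Phi(t)$ and $S(t)$, and $S(P)$ is the solution set of a problem $(P)$. A trajectory $x(t)\in\Phi(t)$ is $\varepsilon(t)$-optimal if $f(x(t),t)\le v(t)+\varepsilon(t)$. The mappings $f$ and $G$ are of class $C^{2,1}$, that is, their second derivatives are locally Lipschitz. The letter $M$ denotes a constant whose value may change.

Fix $x_0\in S(0)$ and put $y_0=G(x_0,0)$. We assume that $K$ is *cone reducible* at $y_0$. This means that near $y_0$ it coincides with $\Xi^{-1}(C)$, where $C$ is a closed convex cone in a Euclidean space, $\Xi$ is $C^{2,1}$, $\Xi(y_0)=0$ and $D\Xi(y_0)$ is onto. Polyhedra, second order cones, semi-definite cones and their products have this property.

Such a set is second order regular at $y_0$, and its normals at $y_0$ are the vectors $D\Xi(y_0)^*\ell$ with $\ell$ in the polar cone $C^\circ$. In a tangent direction $z$ orthogonal to such a normal, the sigma term of [2] equals $-\langle\ell,D^2\Xi(y_0)(z,z)\rangle$; see [3, §3.4.4]. Replacing $(G,K)$ by $(\Xi\circ G,C)$ therefore preserves the feasible points near $(x_0,0)$, the constraint qualification, and the numbers $v_1,v_2$. From now on we make this replacement:

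*$K$ is a closed convex cone in a Euclidean space, and $G(x_0,0)=0$.*

We call the problem *convex* if $f(\cdot,t)$ and $\langle\lambda,G(\cdot,t)\rangle$, $\lambda\in K^\circ$, are convex on a fixed ball around $x_0$ for all small $t\ge0$.

For a semi-definite constraint, the reduced cone is $\mathcal S^q_+$, where $q$ is the corank of $y_0$, and $\Xi$ is the Schur complement. Thus $e^T\Xi(y)e=\min_a\,(a,e)^Ty\,(a,e)$. An infimum of concave functions is concave, so a convex semi-definite program remains convex after reduction.

### 2.2 First and second order analysis

Let $L(x,\lambda,t)=f(x,t)+\langle\lambda,G(x,t)\rangle$. Write $J=DG(x_0,0)$, so that $J(\xi,s)=A\xi+sb$, and put $\zeta_h=(h,1)$ for $h\in X$. The linearized problem, with value $v_1$, is
$$(PL)\qquad\operatorname{Min}_h\ Df(x_0,0)\zeta_h\quad\text{s.t.}\quad J\zeta_h\in K .$$
Its dual maximizes $D_tL(x_0,\lambda,0)$ over the Lagrange multipliers at $x_0$. We denote the set of dual solutions by $\Lambda_1$. The directional constraint qualification reads
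$$(DCQ)\qquad \lambda\in K^\circ,\quad A^*\lambda=0,\quad\langle\lambda,b\rangle\ge0\quad\Longrightarrow\quad\lambda=0 .$$
By separation, it is equivalent to Robinson's condition $0\in\operatorname{int}(b+AX-K)$ for $(PL)$.

**Standing assumption.** Throughout Sections 2–5, (DCQ) holds and $S(PL)\neq\emptyset$. Both conditions are implied by the hypotheses of [2, Theorem 4.1].

Put
$$Q_\lambda=D^2_{(x,t)}L(x_0,\lambda,0),\qquad Q(\zeta)=\max_{\lambda\in\Lambda_1}Q_\lambda(\zeta,\zeta).$$
Problem $(Q)$ minimizes $Q(\zeta_h)$ over $h\in S(PL)$. Its value is $v_2\in[-\infty,+\infty)$.

**Theorem 2.1** ([2, Theorem 2.1, Proposition 4.1, Theorem 4.1]) *There is no duality gap for $(PL)$, and $\Lambda_1$ is nonempty, convex and compact. Moreover,*
$$\limsup_{t\downarrow0}\frac{v(t)-v_0}{t}\le v_1,\qquad\limsup_{t\downarrow0}\frac{v(t)-v_0-tv_1}{t^2/2}\le v_2.\tag{2.1}$$
*The first order assertions need only (DCQ) and the existence of a multiplier. If an $o(t^2)$-optimal trajectory satisfies $\|x(t)-x_0\|=O(t)$, then (1.1) holds and $(Q)$ has a solution.*

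For $\zeta=(\xi,s)$ define the linear form $\pi(\zeta)=Df(x_0,0)\zeta-sv_1$. Then
$$\Lambda_1=\{\lambda\in K^\circ:\ \pi+J^*\lambda=0\}.\tag{2.2}$$
We shall also use the cone
$$\mathcal C=\{\zeta=(\xi,s):\ s\ge0,\ J\zeta\in K,\ \pi(\zeta)\le0\}.$$
By (2.2), $\pi$ vanishes on $\mathcal C$. Also, $h\in S(PL)$ if and only if $\zeta_h\in\mathcal C$. Since $S(PL)\ne\emptyset$, the positive multiples of these vectors $\zeta_h$ are dense in $\mathcal C$.

### 2.3 Error bounds for the linearized problem

**Definition 2.1** *A number $\theta\in(0,1]$ is a* primal exponent *if, for all $\zeta=(\xi,s)$ with $\|\zeta\|\le1$ and $s\ge0$,*
$$\operatorname{dist}(\zeta,\mathcal C)\le M\big(\operatorname{dist}(J\zeta,K)+\pi(\zeta)_+\big)^\theta.\tag{2.3}$$
*A number $\theta^*\in(0,1]$ is a* dual exponent *if, on each bounded subset of $K^\circ$,*
$$\operatorname{dist}(\lambda,\Lambda_1)\le M\|\pi+J^*\lambda\|^{\theta^*}.\tag{2.4}$$

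Both exponents exist for every semialgebraic cone, by the Łojasiewicz inequality. For polyhedral cones, Hoffman's lemma gives $\theta=\theta^*=1$.

For $K=\mathcal S^q_+$ we use Sturm's theorem [13]; see also [5, §4.5]. If an affine space $\mathcal A$ meets $K$, then on bounded sets
$$\operatorname{dist}(z,\mathcal A\cap K)\le M\big(\operatorname{dist}(z,\mathcal A)+\operatorname{dist}(z,K)\big)^{2^{-k}}.$$
Here $k$ is the singularity degree, that is, the number of facial reduction steps needed. One can always take $k\le q-1$.

A pair $(\hat h,\hat\lambda)\in S(PL)\times\Lambda_1$ is *strictly complementary* if $J\zeta_{\hat h}-\hat\lambda\succ0$. We then split matrices into blocks, with index 1 for the range of $J\zeta_{\hat h}$ and index 2 for the range of $\hat\lambda$. We write $F$ for the face of $K$ on which the blocks 12 and 22 vanish.

**Lemma 2.1** *Let $K=\mathcal S^q_+$, $q\ge1$. Then $2^{1-q}$ is both a primal and a dual exponent. If a strictly complementary pair exists, one can take $\theta=\theta^*=1/2$, and*
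$$\operatorname{dist}(\zeta,\mathcal C)\le M\operatorname{dist}(J\zeta,F)\qquad\text{for all }\zeta=(\xi,s)\text{ with }s\ge0.\tag{2.5}$$

**Proof.** For (2.4), apply Sturm's theorem to the affine space in (2.2).

For (2.3), let $\varepsilon$ be the quantity in parentheses. By (2.2), $|\pi(\zeta)|\le M\varepsilon$, so $\zeta$ is within $M\varepsilon$ of $\ker\pi$. Apply Sturm's theorem to the space $J(\ker\pi)$, and lift the correction through $J$. We obtain $\zeta'\in\ker\pi$ with $J\zeta'\in K$ and $\|\zeta'-\zeta\|\le M\varepsilon^{2^{-k}}$. If its last coordinate is negative, add a multiple of size $O(\varepsilon^{2^{-k}})$ of a fixed $\zeta_h\in\mathcal C$.

Under strict complementarity, one reduction step suffices for each system. The exposing matrices are $-\hat\lambda$ and $J\zeta_{\hat h}$, respectively.

Finally, let $\varepsilon=\operatorname{dist}(J\zeta,F)$. A change of size $O(\varepsilon)$ in $\zeta$ annihilates the blocks 12 and 22 of $J\zeta$, since these are linear equations. Adding $M\varepsilon\zeta_{\hat h}$ then gives a point of $\mathcal C$. ■

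## 3 Upper and lower estimates

The dual exponent controls the upper estimate.

**Proposition 3.1** *Let $\theta^*$ be a dual exponent and let $h\in S(PL)$. Then, for small $t>0$,*
$$v(t)\le v_0+tv_1+\tfrac12t^2Q(\zeta_h)+Mt^{2+\theta^*}.$$

**Proof.** The mapping $(h',t)\mapsto G(x_0+th',t)/t$ and its derivative in $h'$ extend continuously to $t=0$, where the mapping equals $J\zeta_{h'}$. By (DCQ), Robinson's stability theorem [10] applies to it at $(h,0)$. Hence
$$\operatorname{dist}(x,\Phi(t))\le M\operatorname{dist}(G(x,t),K)$$
whenever $t>0$ is small and $(x-x_0)/t$ is close to $h$. As $f$ is locally Lipschitz, there is $N$ such that all these points satisfy
$$v(t)\le f(x,t)+N\operatorname{dist}(G(x,t),K).\tag{3.1}$$

Put $g=\frac12D^2G(x_0,0)(\zeta_h,\zeta_h)$ and $\gamma=\max_{\lambda\in\Lambda_1}\langle\lambda,g\rangle$. Let $B=\{\lambda\in K^\circ:\|\lambda\|\le N\}$. For every $\varepsilon\ge0$ we have $\varepsilon^{\theta^*}\le t^{\theta^*}+t^{\theta^*-1}\varepsilon$. Thus (2.4) provides $M_1$ such that
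$$\langle\lambda,g\rangle\le\gamma+M_1t^{\theta^*}+W\|\pi+J^*\lambda\|\quad\text{on }B,\qquad W:=M_1t^{\theta^*-1}.$$
The support function of $B$ is $N\operatorname{dist}(\cdot,K)$. The minimax theorem therefore gives
$$\min_{\|\omega\|\le W}\{\pi(\omega)+N\operatorname{dist}(J\omega+g,K)\}=\max_{\lambda\in B}\{\langle\lambda,g\rangle-W\|\pi+J^*\lambda\|\}\le\gamma+M_1t^{\theta^*}.\tag{3.2}$$

Let $\omega\in X\times\mathbb R$ attain the minimum, and let $s$ be its last coordinate. The vector $t(1-ts)\zeta_h+t^2\omega$ has last coordinate $t$, so we may write it as $(x-x_0,t)$. It equals $t\zeta_h+O(t^{1+\theta^*})$. Since $\pi(\zeta_h)=0$, Taylor's formula yields
$$\begin{aligned}G(x,t)&=t(1-ts)J\zeta_h+t^2(J\omega+g)+O(t^{2+\theta^*}),\\ f(x,t)&=v_0+tv_1+t^2\pi(\omega)+\tfrac12t^2D^2f(x_0,0)(\zeta_h,\zeta_h)+O(t^{2+\theta^*}).\end{aligned}$$
For small $t$ the term $t(1-ts)J\zeta_h$ belongs to $K$, so adding it does not increase the distance to $K$. Substitute these expansions in (3.1) and use (3.2). ■

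We turn to lower estimates. Put $\Delta=f(x,t)-v_0-tv_1$ and fix a number $N_0$. We call $(x,t)$ *competitive* if $t>0$, $x\in\Phi(t)$ and $\Delta\le N_0t^2$. By (2.1), every $o(t^2)$-optimal trajectory is competitive for small $t$ and a suitable $N_0$. We write
$$\zeta=(x-x_0,t),\qquad\rho=\|\zeta\|\ge t,\qquad\delta=\operatorname{dist}(\zeta,\mathcal C).$$
The next two propositions hold for all competitive points with $\rho$ small enough. No bound on $\rho/t$ is assumed.

**Proposition 3.2** *Let $\theta$ be a primal exponent and let $v_2>-\infty$. Then $\delta\le M\rho^{1+\theta}$, and*
$$\Delta\ge\tfrac12Q(\zeta)-M\rho^3,\qquad\Delta\ge\tfrac12t^2v_2-M\rho^{2+\theta}.$$

**Proof.** First order expansions give $\operatorname{dist}(J\zeta,K)\le M\rho^2$ and $\pi(\zeta)\le M\rho^2$. Applying (2.3) to $\zeta/\rho$ bounds $\delta$.

For $\lambda\in\Lambda_1$, feasibility and (2.2) give
$$f(x,t)\ge L(x,\lambda,t)=v_0+tv_1+\tfrac12Q_\lambda(\zeta,\zeta)+O(\rho^3),$$
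uniformly in $\lambda$. Maximizing over $\lambda$ proves the first inequality.

Let $\zeta'=(\xi',s')$ be the projection of $\zeta$ on $\mathcal C$, so that $\|\zeta'\|\le\rho$. By homogeneity and density, $Q(\zeta')\ge s'^2v_2$. Hence
$$Q(\zeta)\ge Q(\zeta')-M\rho\delta\ge t^2v_2-M\rho\delta,$$
and the second inequality follows. ■

For convex problems we can do better, by using tangent planes taken at distance $O(t)$ from $x_0$. Define
$$\psi(\lambda)=\inf_{h\in S(PL)}Q_\lambda(\zeta_h,\zeta_h),\qquad\lambda\in\Lambda_1 .$$
This function is concave and upper semicontinuous. For a convex problem, $Q_\lambda(\zeta_h,\zeta_h)$ is convex in $h$ and affine in $\lambda$. Since $\Lambda_1$ is compact, the minimax theorem [11, Corollary 37.3.2] gives
$$v_2=\max_{\lambda\in\Lambda_1}\psi(\lambda).\tag{3.3}$$

**Proposition 3.3** *Let the problem be convex, and let $\lambda\in\Lambda_1$ satisfy $\psi(\lambda)>-\infty$.*

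*(i) If $\theta$ is a primal exponent, then $\Delta\ge\frac12t^2\psi(\lambda)-Mt^{1+\theta}\rho$.*

*(ii) If $K=\mathcal S^q_+$ and $\lambda$ belongs to a strictly complementary pair, then $\Delta\ge\frac12t^2\psi(\lambda)-Mt^2\rho^{1/2}$.*

**Proof.** For fixed $h\in X$ put
$$U_h=L(x_0+th,\lambda,t)+D_xL(x_0+th,\lambda,t)(x-x_0-th)-v_0-tv_1 .$$
Feasibility and convexity give $\Delta\ge U_h$. Since the second derivatives are Lipschitz, expanding $L$ and $D_xL$ at $(x_0,0)$ gives
$$\Delta\ge U_h=tQ_\lambda(\zeta_h,\zeta)-\tfrac12t^2Q_\lambda(\zeta_h,\zeta_h)+O(t^2\rho).\tag{3.4}$$

The convex quadratic function $\varphi(h)=Q_\lambda(\zeta_h,\zeta_h)$ is finite on $X$ and at least $\psi(\lambda)$ on $S(PL)$. By Fenchel's duality theorem [11, Theorem 31.1], it has an affine minorant $a$ with $a\ge\psi(\lambda)$ on $S(PL)$. The nonnegative quadratic function $\varphi-a$ attains its minimum at some $\bar h\in X$, which need not be feasible for $(PL)$. The tangent plane of $\varphi$ at $\bar h$ is $a$ plus a nonnegative constant. Consequently the linear form
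$$(\xi,s)\mapsto2Q_\lambda(\zeta_{\bar h},(\xi,s))-s\big(\varphi(\bar h)+\psi(\lambda)\big)$$
is nonnegative at $\zeta_h$ for all $h\in S(PL)$, and hence on $\mathcal C$. Its value at $\zeta$ is thus at least $-M\delta$. By (3.4),
$$\Delta\ge U_{\bar h}\ge\tfrac12t^2\psi(\lambda)-M(t\delta+t^2\rho).\tag{3.5}$$

It remains to estimate $\delta$. Put
$$z=G(x_0,t)+D_xG(x_0,t)(x-x_0),\qquad\tilde f=f(x_0,t)+D_xf(x_0,t)(x-x_0).$$
By convexity, $\tilde f\le f(x,t)$, and $\langle\lambda',z\rangle\le\langle\lambda',G(x,t)\rangle\le0$ for all $\lambda'\in K^\circ$. Thus $z\in K$. Moreover,
$$z=J\zeta+O(t\rho),\qquad\tilde f=v_0+tv_1+\pi(\zeta)+O(t\rho).$$
It follows that $\operatorname{dist}(J\zeta,K)+\pi(\zeta)_+\le Mt\rho$. Now (2.3) gives $\delta\le M\rho t^\theta$, and (3.5) proves (i).

For (ii), observe that
$$-\langle\lambda,z\rangle=\tilde f-v_0-tv_1-U_0\le N_0t^2-U_0 .$$
By (3.4), $U_0=2U_{\bar h}-U_{2\bar h}+O(t^2)$ and $U_{2\bar h}\le N_0t^2$. Together with (3.5), this gives
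$$0\le-\langle\lambda,z\rangle\le M(t^2+t\delta).$$
Since $z\succeq0$ and $\|z\|\le M\rho$, we have $\|z_{22}\|\le M|\langle\lambda,z\rangle|$ and $\|z_{12}\|^2\le M\rho\|z_{22}\|$. Hence $\operatorname{dist}(z,F)^2\le M\rho(t^2+t\delta)$. By (2.5),
$$\delta/t\le M\rho+M\sqrt{\rho(1+\delta/t)}\le M\rho^{1/2}(1+\delta/t).$$
For small $\rho$ this implies $\delta\le Mt\rho^{1/2}$. Now apply (3.5). ■

## 4 Second order expansions

We can now state the main result.

**Theorem 4.1** *Let the data be $C^{2,1}$ and the constraint cone reducible. Suppose that (DCQ) holds and $S(PL)\ne\emptyset$. Let $\theta$ be a primal exponent, and let $x(t)$ be an $o(t^2)$-optimal trajectory with $r(t):=\|x(t)-x_0\|\to0$.*

*(i) We have*
$$\lim_{t\downarrow0}\frac{v(t)-v_0-tv_1}{t^2/2}=v_2\in[-\infty,+\infty)\tag{4.1}$$
*in each of the following cases:*

- *(a) $r(t)=o(t^{2/(2+\theta)})$.*
- *(b) The problem is convex and $r(t)=o(t^{1-\theta})$.*
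- *(c) The problem is convex, $K=\mathcal S^q_+$, and there is a strictly complementary pair $(\hat h,\hat\lambda)$ such that $\Lambda_1=\{\hat\lambda\}$ or $\psi(\hat\lambda)>-\infty$.*

*(ii) Let $\theta^*$ be a dual exponent. If $x(t)$ is $O(t^3)$-optimal and $r(t)=O(t)$, then $v_2$ is finite and, for small $t>0$,*
$$-Mt^{2+\theta}\le v(t)-v_0-tv_1-\tfrac12t^2v_2\le Mt^{2+\theta^*}.\tag{4.2}$$

*(iii) In addition to the assumptions of (ii), suppose that $Q(\zeta_h)\ge v_2+c\|h-\bar h\|^2$ on $S(PL)$, for some $\bar h\in S(PL)$ and $c>0$. Then*
$$x(t)=x_0+t\bar h+O\big(t^{1+\min(\theta,\theta^*)/2}\big).$$

**Proof.** (i) In view of (2.1), we may assume $v_2>-\infty$, and only the lower limit has to be estimated. Along the trajectory we have $\rho\le t+r(t)$ and $v(t)-v_0-tv_1=\Delta+o(t^2)$.

Case (a) follows from Proposition 3.2. For case (b), choose $\bar\lambda\in\Lambda_1$ with $\psi(\bar\lambda)=v_2$, using (3.3), and apply Proposition 3.3(i).

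In case (c), both alternatives give $\psi(\hat\lambda)>-\infty$. For $0<\varepsilon<1$, the multiplier $\lambda=(1-\varepsilon)\bar\lambda+\varepsilon\hat\lambda$ is strictly complementary to $\hat h$. By Proposition 3.3(ii), the lower limit in (4.1) is at least
$$\psi(\lambda)\ge(1-\varepsilon)v_2+\varepsilon\psi(\hat\lambda).$$
Let $\varepsilon\downarrow0$.

(ii) By Theorem 2.1, $(Q)$ has a solution. Apply Proposition 3.1 to this solution and Proposition 3.2 to $x(t)$.

(iii) Put $h_t=(x(t)-x_0)/t$, which is bounded. Proposition 3.2 and (4.2) give
$$Q(\zeta_{h_t})\le v_2+Mt^{\theta^*},\qquad\operatorname{dist}(\zeta_{h_t},\mathcal C)\le Mt^\theta .$$
Divide the projection of $\zeta_{h_t}$ on $\mathcal C$ by its last coordinate, which is $1+O(t^\theta)$. This yields $h'_t\in S(PL)$ with $\|h'_t-h_t\|\le Mt^\theta$. Therefore $c\|h'_t-\bar h\|^2\le M(t^\theta+t^{\theta^*})$, and the assertion follows. ■

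REMARKS. Case (c) requires neither a rate of convergence nor a second order sufficient condition. It applies to a convex semi-definite program at every nondegenerate solution, that is, whenever the reduced operator $A$ is onto. Indeed, the multiplier is then unique and $J\zeta_h$ takes every value. This covers the first example of the introduction.

When $G$ does not depend on $t$, the rates can be read from a growth condition. Suppose that $f(x,0)\ge v_0+c\|x-x_0\|^\nu$ for feasible $x$ near $x_0$, where $\nu\ge2$. For optimal solutions $x(t)\to x_0$, the inequality $f(x(t),t)\le f(x_0,t)$ gives $c\,r(t)^\nu\le Mt\,r(t)$. Hence (a) applies whenever $\nu<2+\theta/2$. Section 6.3 gives such a problem without quadratic growth.

## 5 The term of order 5/2

Let $K=\mathcal S^q_+$, and let $(\hat h,\hat\lambda)$ be a strictly complementary pair. By Lemma 2.1, the remainder in (4.2) is $O(t^{5/2})$. We now compute its leading coefficient.

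Choose a decomposition $X=X_0\oplus X_1\oplus X_2$ with
$$X_0=\{h:(Ah)_{12}=0,\ (Ah)_{22}=0\},\qquad X_0\oplus X_1=\{h:(Ah)_{22}=0\}.$$
The affine hull of $S(PL)$ is $H=\hat h+X_0$. For $t>0$, each $x\in X$ has a unique representation
$$x=x_0+th+t^{3/2}\eta+t^2w,\qquad p=(h,\eta,w)\in H\times X_1\times X_2.\tag{5.1}$$
With all derivatives taken at $(x_0,0)$, put $E=Aw+\frac12D^2G(\zeta_h,\zeta_h)$ and
$$F_0(p)=D_xf\,w+\tfrac12D^2f(\zeta_h,\zeta_h),\qquad F_1(p)=D^2f(\zeta_h,(\eta,0)),$$
$$\Gamma_0(p)=\begin{pmatrix}(J\zeta_h)_{11}&(A\eta)_{12}\\(A\eta)_{21}&E_{22}\end{pmatrix},\qquad\Gamma_1(p)=\begin{pmatrix}(A\eta)_{11}&E_{12}\\E_{21}&D^2G(\zeta_h,(\eta,0))_{22}\end{pmatrix}.$$
Consider the problem
$$(R)\qquad\operatorname{Min}_p\ F_0(p)\quad\text{s.t.}\quad\Gamma_0(p)\succeq0,$$
and let $\mathcal M(p)$ be its set of Lagrange multipliers $\mu\preceq0$ at $p$.

**Theorem 5.1** *In the above setting, let (DCQ) hold. Suppose that $h\mapsto Q_\lambda(\zeta_h,\zeta_h)$ is convex on $H$ for every $\lambda\in\Lambda_1$, and that some $o(t^{5/2})$-optimal trajectory satisfies $\|x(t)-x_0\|=O(t)$. Then*
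$$v(t)=v_0+tv_1+\tfrac12t^2v_2+t^{5/2}v_{5/2}+o(t^{5/2}),$$
*where*
$$v_{5/2}=\min_{p\in S(R)}\ \max_{\mu\in\mathcal M(p)}\ \{F_1(p)+\langle\mu,\Gamma_1(p)\rangle\}\in\mathbb R .$$

**Proof.** Put $\tau=t^{1/2}$. The form $D_xf=-A^*\hat\lambda$ vanishes on $X_0\oplus X_1$. Substitute (5.1) in Taylor's formula, and let $D_\tau=\operatorname{diag}(I,\tau^{-1}I)$. Uniformly for bounded $p$, we get
$$\frac{f(x,t)-v_0-tv_1}{t^2}=F_0+\tau F_1+O(\tau^2),\qquad\frac{D_\tau G(x,t)D_\tau}{t}=\Gamma_0+\tau\Gamma_1+O(\tau^2).\tag{5.2}$$

We first check Robinson's condition at every feasible point $p$ of $(R)$. Let $\mu\preceq0$ satisfy $D\Gamma_0(p)^*\mu=0$ and $\langle\mu,\Gamma_0(p)\rangle=0$, and put $\lambda=\operatorname{diag}(0,\mu_{22})$. The equation in $w$ gives $A^*\lambda=0$. Hence $\langle\lambda,b\rangle=\langle\lambda,J\zeta_{\hat h}\rangle=0$. By (DCQ), $\mu_{22}=0$, and so $\mu_{12}=0$. The affine function $h\mapsto\langle\mu_{11},(J\zeta_h)_{11}\rangle$ is then identically zero on $H$. Evaluating it at $\hat h$ gives $\mu_{11}=0$, as required.

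Next, the coordinates $p(t)$ of $x(t)$ are bounded. This is clear for $h$. Put $z=J(x(t)-x_0,t)/t$. This matrix is bounded, and by (2.1) it satisfies $z\succeq-MtI$ and $-\langle\hat\lambda,z\rangle\le Mt$. Therefore $z_{22}=O(t)$ and $z_{12}=O(\tau)$. Since
$$z_{22}=t(Aw)_{22},\qquad z_{12}=\tau(A\eta)_{12}+t(Aw)_{12},$$
first $w$ and then $\eta$ is bounded.

Let $V(\tau)=(v(t)-v_0-tv_1)/t^2$. By Robinson's condition, each feasible point of $(R)$ is a limit of strictly feasible points. Thus (5.2) shows that $\limsup V(\tau)$ is at most the value $V_0$ of $(R)$. Every accumulation point of $p(t)$ is feasible for $(R)$. It follows that all these points solve $(R)$, and that $V(\tau)\to V_0$. By Theorem 2.1, $V_0=v_2/2$.

Fix $p\in S(R)$. On a closed ball around $p$, consider the problem of minimizing $F_0+\tau F_1+N\tau^2$ subject to $\Gamma_0+\tau\Gamma_1\succeq N\tau^2I$. By (5.2), its value is at least $V(\tau)$ when $N$ is large. The first order estimate in (2.1), applied to this problem, gives
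$$\limsup_{\tau\downarrow0}\frac{V(\tau)-V_0}{\tau}\le\max_{\mu\in\mathcal M(p)}\{F_1(p)+\langle\mu,\Gamma_1(p)\rangle\}.\tag{5.3}$$

Conversely, let $p(t)\to p\in S(R)$ along a sequence, and let $\mu\in\mathcal M(p)$. Stationarity in $w$ shows that $\lambda=\operatorname{diag}(0,\mu_{22})$ satisfies $D_xf+A^*\lambda=0$. As $\lambda$ is orthogonal to $J\zeta_{\hat h}$, it belongs to $\Lambda_1$. The Lagrangian $F_0+\langle\mu,\Gamma_0\rangle$ is the sum of $\frac12Q_\lambda(\zeta_h,\zeta_h)$ and an affine function. It is therefore convex, and being stationary at $p$ it is everywhere at least $V_0$. By (5.2) and feasibility of $x(t)$, along the sequence,
$$\begin{aligned}V(\tau)&\ge\big(F_0+\langle\mu,\Gamma_0\rangle\big)(p(t))+\tau\big(F_1+\langle\mu,\Gamma_1\rangle\big)(p(t))+o(\tau)\\&\ge V_0+\tau\{F_1(p)+\langle\mu,\Gamma_1(p)\rangle\}+o(\tau).\end{aligned}$$
Take for $\mu$ a maximizer over the nonempty compact set $\mathcal M(p)$. Every sequence $t\downarrow0$ has a subsequence on which $p(t)$ converges, so comparison with (5.3) completes the proof. ■

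The convexity assumption holds for convex problems, but it concerns only directions parallel to $S(PL)$. The coefficient can have either sign. It equals $2$ in the second example of the introduction, and $-1$ in problem (A) below with $k=1$.

## 6 Applications and examples

### 6.1 Convex semi-definite programs with many solutions

For $x\in S(0)$, let $v_1(x)$ and $v_2(x)$ be the values of $(PL)$ and $(Q)$ formed at $x$. Let $\bar v_1=\inf_{x\in S(0)}v_1(x)$, and let $S_1$ be the set where this infimum is attained.

**Corollary 6.1** *Consider a convex semi-definite program with $C^{2,1}$ data that satisfies Slater's condition at $t=0$. Suppose that the sets $S(t)$ are nonempty and uniformly bounded for small $t\ge0$. Suppose also that condition (c) of Theorem 4.1(i) holds at every point of $S_1$, for instance that these points are nondegenerate. Then*
$$\lim_{t\downarrow0}\frac{v(t)-v_0-t\bar v_1}{t^2/2}=\min_{x\in S_1}v_2(x)\in[-\infty,+\infty),$$
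*and every accumulation point of optimal solutions as $t\downarrow0$ attains the minimum.*

**Proof.** Slater's condition gives (DCQ) and the existence of multipliers at all points of $S(0)$. Let $t_j\downarrow0$, $x_j\in S(t_j)$ and $x_j\to x_0$. By (2.1), $x_0\in S(0)$.

Inequality (3.4) does not use the solvability of $(PL)$. With $h=0$ it gives $v(t_j)\ge v_0+t_jv_1(x_0)+o(t_j)$. The first estimate in (2.1) holds at every point of $S(0)$, so $x_0\in S_1$.

The proof of Theorem 4.1(i)(c) shows that the lower limit of the quotient along $t_j$ is at least $v_2(x_0)$. By (2.1), its upper limit is at most $v_2(x)$ for every $x\in S_1$. Both assertions follow. ■

### 6.2 Metric projections

For spectrahedra, we can attach a rate to the directional differentiability proved in [2, Theorem 7.2].

**Corollary 6.2** *Let $P$ be the Euclidean projection onto $\{x:G(x)\succeq0\}$, where $G$ is affine and the constraint is strictly feasible. Let $q\ge1$ be the corank of $G(P(u))$. Then, for every direction $d$,*
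$$P(u+td)=P(u)+tP'(u,d)+O\big(t^{1+2^{-q}}\big)\qquad\text{as }t\downarrow0.$$

**Proof.** Take $f(x,t)=\frac12\|x-u-td\|^2$. The solution is Lipschitz in $t$, and $0\in S(PL)$. The function $Q(\zeta_h)$ is $\|h-d\|^2$ plus a convex function, so it grows quadratically from its minimizer on $S(PL)$. Apply Theorem 4.1(iii) and Lemma 2.1. ■

We do not claim that the solution rates in this corollary or in Theorem 4.1(iii) are optimal.

### 6.3 Sharpness of the exponents

**Theorem 6.1** *Let $k\ge1$ and $\theta=2^{-k}$. For each property below, there is a semi-definite program with polynomial data that satisfies the standing assumption, has primal exponent $\theta$, and has that property.*

- *(A) Optimal solutions move at the rate $O(t)$, and the remainder in (1.1) is at most $-t^{2+\theta}$.*
- *(B) Optimal solutions move at the rate $O(t)$, $\theta$ is also a dual exponent, and the remainder is at least $t^{2+\theta}$.*
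- *(C) The problem is convex, optimal solutions move at the rate $O(t^{1-\theta})$, and (4.1) fails.*
- *(D) Optimal solutions move at the rate $O(t^{2/(2+\theta)})$, and (4.1) fails.*

**Proof.** Let $\mathrm{Ch}_k(y;a_0,\dots,a_k)$ denote the system
$$y\ge0,\qquad\begin{pmatrix}y&a_j\\a_j&a_{j-1}\end{pmatrix}\succeq0,\quad j=1,\dots,k .$$
For $1\le j\le k$ it implies
$$|a_j|\le y^{1-2^{-j}}a_0^{2^{-j}}\le y+a_0.$$
Conversely, the choice $a_j=y^{1-2^{-j}}a_0^{2^{-j}}$ is feasible whenever $y,a_0\ge0$.

In the following four problems, all letters except $t$ and $k$ are variables, and $K$ is the product of the cones involved.

(A) Minimize $u-ta_k+(y-t)^2$ subject to $u\ge0$ and $\mathrm{Ch}_k(y;u+t^2,a_1,\dots,a_k)$.

(B) Minimize $u'+tw_0+w_0^2$ subject to $\mathrm{Ch}_k(u';w_0,\dots,w_{k-1},t^2)$.

(C) Minimize $u-ta_k+u'+w_0^2$ subject to
$$u\ge0,\quad w_{k-1}\ge y^2,\quad\mathrm{Ch}_k(y;u+ty,a_1,\dots,a_k),\quad\mathrm{Ch}_{k-1}(u';w_0,\dots,w_{k-1}).$$

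(D) Minimize $z$ subject to
$$u\ge0,\qquad z\ge u-ya_k,\qquad z\ge u'+yw_0+w_0^2-t^2,$$
$$\mathrm{Ch}_k(y;u+y^2,a_1,\dots,a_k),\qquad\mathrm{Ch}_k(u';w_0,\dots,w_{k-1},y^2).$$

*Common properties.* In each problem $x_0=0$ is optimal for $t=0$, $G(0,0)=0$, $b=0$ and $v_0=v_1=0$. The linearized constraints hold strictly at $y=u=u'=w_0=1$, $z=2$ and $a_j=w_j=\frac12$ for $j\ge1$. Hence (DCQ) holds. The set $S(PL)$ consists of the points with $y,w_0\ge0$ and all other variables zero.

If the quantity in parentheses in (2.3) is $\varepsilon$, then $u,u',z=O(\varepsilon)$ and $y,w_0\ge-M\varepsilon$. The matrix blocks then give $w_j=O(\varepsilon^{1/2})$ and, successively, $a_j=O(\varepsilon^{2^{-j}})$ for $j\ge1$. Thus $\theta$ is a primal exponent.

In (A), (C) and (D), take the multiplier with unit weight on $u\ge0$, together with unit weight on $u'\ge0$ in (C) and on $z\ge u-ya_k$ in (D). The Lagrangians are
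$$-ta_k+(y-t)^2,\qquad-ta_k+w_0^2,\qquad-ya_k,$$
respectively. Since $a_k=0$ on $S(PL)$, we have $v_2\ge0$ in these three problems.

The bounds below hold for small $t>0$. They also show that a nonempty level set is compact, so that optimal solutions exist.

*Problem (A).* The choice $u=0$, $y=t$, $a_k=t^{1+\theta}$ gives $v(t)\le-t^{2+\theta}$. A feasible point of nonpositive cost satisfies $u+(y-t)^2\le t(y+u+t^2)$. Hence all its coordinates are $O(t)$.

*Problem (B).* At feasible points,
$$u'+tw_0\ge(u')^{1-\theta}(tw_0)^\theta\ge t^{2+\theta}.$$
The choice $u'=t^{2+\theta}$, $w_0=t^{1+\theta}$ is feasible, so $t^{2+\theta}\le v(t)\le3t^{2+\theta}$. Optimal solutions are therefore $O(t)$, and Theorem 2.1 gives $v_2=0$.

Let the negative of the multiplier of block $j$ have diagonal $(\alpha_j,\gamma_j)$ and off-diagonal entry $\beta_j$, and let $\alpha_0$ be the weight of $u'\ge0$. The equations in (2.2) are
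$$\sum_{j=0}^k\alpha_j=1,\qquad\gamma_1=0,\qquad2\beta_j+\gamma_{j+1}=0\quad(1\le j<k).$$
Suppose that they hold up to $\varepsilon$ at a point of a bounded subset of $K^\circ$. From $\beta_j^2\le\alpha_j\gamma_j$ we get, by induction, $\beta_j,\gamma_j=O(\varepsilon^{2^{-j}})$. Setting these entries to zero and normalizing the $\alpha_j$ gives a point of $\Lambda_1$. Thus $\theta$ is a dual exponent.

*Problem (C).* Put $\nu=2/(1-\theta)>2$. The choice $u=0$, $a_k=t^\theta y$, $u'=w_0^2=y^\nu$ is feasible, with cost $-t^{1+\theta}y+2y^\nu$. Taking $y=\epsilon t^{1-\theta}$ with a small fixed $\epsilon>0$ gives $v(t)\le-ct^2$ for some $c>0$. So (4.1) fails.

At a feasible point put $m=u'+w_0^2$. The constraints give $y^2\le w_{k-1}\le m^{1-\theta}$, that is, $y^\nu\le m$. If the cost is nonpositive, then
$$u+m\le t\,y^{1-\theta}(u+ty)^\theta.$$
For small $t$ this forces $u\le ty$, and hence $y^\nu\le m\le2t^{1+\theta}y$. Therefore $y=O(t^{1-\theta})$ and $m=O(t^2)$, and all coordinates are $O(t^{1-\theta})$.

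*Problem (D).* Choose $y$ with $y^{2+\theta}=t^2/4$, and take $u=0$, $a_k=w_0=y^{1+\theta}$, $u'=y^{2+\theta}$. Then $z=-t^2/4$ is feasible, so (4.1) fails.

At a feasible point with $z\le0$, the inequality used in (B) gives $y^{2+\theta}\le u'+yw_0\le t^2$. Also $w_0\le t$, $z\ge-t^2$ and $u\le y(y+u+y^2)$. Hence all coordinates are $O(t^{2/(2+\theta)})$. ■

REMARKS. For $\theta=1$, the threshold $2/3$ in Theorem 4.1(i)(a) is also sharp. Minimize $z$ subject to $z\ge-y^3$ and $z\ge y^3-2t^2$. Here $v_2=0$, whereas $v(t)=-t^2$ is attained at $y=t^{2/3}$.

Finally, minimize $m=u'+w_0^2$ subject to $\mathrm{Ch}_3(u';w_0,\dots,w_3)$ and $w_3\ge y^2$. The computations above show that $1/2$ is a primal exponent and that the growth at the origin has exact order $32/15<9/4$. Quadratic growth fails. Nevertheless, by the remarks in Section 4, (4.1) holds for every $C^{2,1}$ perturbation of this objective that has optimal solutions converging to the origin.
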